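\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\az}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}

\title{The Smallest Confidence Region for a Vector Query\\ Under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst needs a confidence region of level $1-\alpha$ for a query $f(S)\in\R^k$ that is answered under DP$(\eps,\delta)$. Shoham and Rinott found the rescaling of the query that minimizes the volume of the region when the noise is Gaussian. We minimize over all noise distributions and all regions and, for means of large samples, over all mechanisms. When each coordinate has sensitivity one, the logarithm of the smallest volume is
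\[
\tfrac k2\log(2\pi ek/\mu^2)+\az\,(2\eps^2k/\mu^2)^{1/3}+O(\log^4k).
\]
Here $1/\mu$ is the standard deviation of the Gaussian noise that gives DP$(\eps,\delta/(1-\alpha))$ at sensitivity one, and $-\az=-2.338\ldots$ is the first zero of the Airy function. An explicit non-Gaussian noise attains this value, and the best rescaled Gaussian region is exponentially larger. For normal data under Random Differential Privacy we show that whitening is the best linear adjustment for the Gaussian mechanism at every privacy level.
\end{abstract}

\section{Introduction}
An agency holds a dataset $S$ with $n$ rows, one for each individual, and an analyst wants to learn a vector $f(S)=(f_1(S),\ldots,f_k(S))$. We write $S\sim S'$ when two datasets differ in at most one row. A randomized mechanism $\M$ is DP$(\eps,\delta)$ if
\begin{equation}\label{eq:DP}
P(\M(S)\in E)\le e^\eps P(\M(S')\in E)+\delta
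\end{equation}
for every measurable $E$ and all $S\sim S'$. A confidence region of level $1-\alpha$ assigns a set $CR(y)\subseteq\R^k$ to each response $y$, so that $P(f(S)\in CR(\M(S)))\ge1-\alpha$ for every $S$. The set $\{(y,\theta):\theta\in CR(y)\}$ is assumed measurable. We judge a region by its Lebesgue volume, denoted by $|\cdot|$.

Shoham and Rinott \cite[Theorem 2.1]{SR} studied queries whose coordinates depend on disjoint sets of columns. They showed that, among diagonal rescalings followed by the Gaussian mechanism, the smallest confidence ellipsoid is obtained by dividing each coordinate by its sensitivity. This leaves open what can be gained from other transformations, other noise, or regions of another shape.

Our goal is to determine the smallest volume without these restrictions. We find its logarithm, which has order $k\log k$, with an error $O(\log^4k)$. To this accuracy the rescaling and the ellipsoidal shape of \cite{SR} remain optimal, but the Gaussian noise does not. In fact, a region that \emph{always} contains $f(S)$ can be smaller than the Gaussian $95\%$ region by a factor $\exp(c\sqrt k)$, at the same level of DP.

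\medskip
\noindent\textbf{Some related work}: Lower bounds for general mechanisms that are sharp up to constant or logarithmic factors in the error appear in \cite{HT,NTZ,BUV,NT}. Such bounds leave a factor exponential in $k$ in a volume. Awan and Slavkovi\'c \cite{AS} use volume to compare the $K$-norm mechanisms of pure DP. Staircase noise is optimal for scalar queries under pure DP \cite{GV}, and bounded noise for many queries is constructed in \cite{DK}. A squared Airy function occurs as an optimal density for a scalar query under many compositions in \cite{Al}.

The closest results on sharp constants concern mean squared error. Dong, Su and Zhang \cite{DSZ} prove a central limit theorem for a class of log-concave noises, and show that the Gaussian is optimal in that class. Wei, Bienstock and Polychroniadou \cite{WBP} show that, for $\delta$ below a threshold, no additive noise with the same mean squared error improves on the Gaussian $\delta$ by more than $o(1)$ as $k\to\infty$. They require privacy against all shifts in a Euclidean ball, which allows them to average the noise over rotations, and they leave the rate of convergence open.

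Our result differs from these in three ways. First, the shifts in \cite{SR} fill only a box, so averaging over rotations is not available. We replace it by an isoperimetric inequality for shifts in a cube. Second, accuracy $1+o(1)$ in the scale of the noise would determine a volume only up to $e^{o(k)}$. We obtain accuracy $1+O(k^{-1}\log^4k)$, which reveals a term of order $k^{1/3}$ that, to our knowledge, is new. Third, the lower bound covers mechanisms that do not add noise at all.

\section{Fixed (non-random) datasets}
We assume that for some $\psi_1,\ldots,\psi_k>0$,
\begin{equation}\label{eq:box}
\{f(S')-f(S):S\sim S'\}=\prod_{i=1}^k[-\psi_i,\psi_i].
\end{equation}
This holds in the setting of \cite{SR} whenever the variables range over compact intervals and the $f_i$ are nonconstant, continuous and invariant under permutations of rows. Column means and medians are examples.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
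\[
\delta_G(s)=\Phi\Big(\frac s2-\frac\eps s\Big)-e^\eps\Phi\Big(-\frac s2-\frac\eps s\Big),\qquad s>0.
\]
This function increases from $0$ to $1$. By \cite{BW}, two normal distributions with identity covariance and means at distance $s$ satisfy \eqref{eq:DP} for all $E$ if and only if $\delta_G(s)\le\delta$.

Fix $\eps>0$, $\alpha\in[0,1)$ and $\delta\in(0,1-\alpha)$. The last condition excludes only a trivial case: if $\delta\ge1-\alpha$, then releasing $f(S)$ with probability $\delta$ gives volume zero. Define $\mu_0$, $\mu$ and $\delta_\alpha$ by
\[
\delta_G(\mu_0)=\delta,\qquad \delta_G(\mu)=\delta_\alpha:=\delta/(1-\alpha).
\]
Let $-\az$ be the largest zero of the Airy function $\Ai$, and set
\[
W=\Big(\frac{2\eps^2k}{\mu^2}\Big)^{1/3},\qquad \Lambda_k=\frac k2\log\frac{2\pi ek}{\mu^2}+\az W.
\]
The positive constants $C,c$, and those in $O(\cdot)$, depend at most on $\eps,\delta,\alpha$ and may change from line to line.

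\subsection{Confidence regions}

\begin{theorem}\label{th:main}
There are $C$ and $k_0$, depending only on $\eps,\delta,\alpha$, such that the following hold for $k\ge k_0$.

{\rm({\bf 1})} Assume \eqref{eq:box}. There are a spherically symmetric random vector $U$ and a radius $r$ such that $\M(S)=Diag(\psi)^{-1}f(S)+U$ is DP$(\eps,\delta)$, and
\[
CR=\{\theta:\|\M(S)-Diag(\psi)^{-1}\theta\|\le r\}
\]
is a confidence region of level $1-\alpha$ with
\[
\log|CR|=\sum_i\log\psi_i+\Lambda_k+\log^2k.
\]

{\rm({\bf 2})} Assume \eqref{eq:box}. Let $U$ be any random vector for which $\M(S)=f(S)+U$ is DP$(\eps,\delta)$, and let $A$ be any Borel set for which $\M(S)-A$ is a confidence region of level $1-\alpha$. Then
\[
\log|A|\ge\sum_i\log\psi_i+\Lambda_k-C\log^4k.
\]

{\rm({\bf 3})} Let $f$ be the vector of column means, where the $i$th variable ranges over a closed interval of length $n\psi_i$. There is $n_0=n_0(k,\eps)$ such that for $n\ge n_0$, every DP$(\eps,\delta)$ mechanism, with any output space, and every confidence region of level $1-\alpha$ satisfy
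\[
\log\sup_S E|CR(\M(S))|\ge\sum_i\log\psi_i+\Lambda_k-C\log^4k.
\]
\end{theorem}

Part (2) covers every invertible linear adjustment of the query, since the analyst can undo it and thereby change only the law of $U$. The proof of Part (1) uses only that the differences in \eqref{eq:box} lie in the ellipsoid $\sum v_i^2/\psi_i^2\le k$, and that of Part (2) only that they include the box. Both parts therefore hold for every set of differences between these two. In particular they apply to $\ell_p$ sensitivity for all $2\le p\le\infty$.

To compare with \cite{SR}, let $0<\alpha<1$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. Their optimal region $CR_G$ has volume $V_k(kt/\mu_0^2)^{k/2}\prod\psi_i$. Here $V_k$ is the volume of the unit ball, and $t=k+z_\alpha\sqrt{2k}+O(1)$ is the $1-\alpha$ quantile of $\chi^2_k$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
\log V_k=\frac k2\log\frac{2\pi e}k+O(\log k).
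\end{equation}
Hence the region $CR$ of Part (1) satisfies
\begin{equation}\label{eq:ratio}
\log\frac{|CR_G|}{|CR|}=k\log\frac\mu{\mu_0}+z_\alpha\sqrt{k/2}-\az W+O(\log^2k),
\end{equation}
where $\mu>\mu_0$. The first term has a simple source: our noise is made very wide with probability $\alpha$, and this event costs almost no privacy. An analyst who finds this undesirable can apply Part (1) with $\alpha=0$. The noise is then bounded and the coverage is certain, and the log-ratio of the volumes is still $z_\alpha\sqrt{k/2}-O(k^{1/3})$.

The proof rests on three lemmas, which are proved in the Appendix. In all of them $k$ is sufficiently large. For $s\ge0$ and $\beta\in[0,1]$ let
\[
G_s(\beta)=\Phi(\Phi^{-1}(\beta)-s).
\]
This is the smallest size of a test of power $\beta$ between two unit normal distributions at distance $s$; compare \cite{DRS}. It is convex in $\beta$ and nonincreasing in $s$, and $\beta-s\le G_s(\beta)\le\beta$.

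The first lemma is the main step. It says that, for a suitable random shift in the cube, no pair of sets overlaps much more than a pair of Euclidean balls. For a spherically symmetric shift with a decreasing density, balls are extremal by Riesz's rearrangement inequality \cite{LL}. That inequality does not apply to our shift, which is concentrated near the vertices of the cube.

\begin{lemma}\label{le:iso}
There are a random vector $V\in[-1,1]^k$ with a density and with independent symmetric coordinates, and numbers
\[
k'=k+O(\log^3k),\qquad \log b_0=\tfrac k2\log(2\pi ek)+O(\log^4k),
\]
with the following property. Put $s(b)=(b_0/b)^{1/k'}$. For all Borel sets $A,B\subset\R^k$ of finite volume and all $\beta\in[0,1]$,
\[
E|A\setminus(B-V)|\ \ge\ \beta|A|-G_{s(|B|)}(\beta)\,|B|-k^{-2}(|A|+|B|).
\]
The middle term is read as zero if $|B|=0$.
\end{lemma}

We shall apply this to the level sets of a density, with a value of $\beta$ that depends on the level. The second lemma supplies these values.

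\begin{lemma}\label{le:seq}
There is an integer $j_0=j_0(\eps,\mu)$ with the following property. Let $(s_j)_{j\in\mathbb Z}$ be positive and nondecreasing, with
\[
s_j\ge\mu\Big(1+\frac{j\eps-\az W+\log^3k}k\Big)\qquad\text{for }|j|\le\sqrt k.
\]
Then there are $\beta_j\in[0,1]$ such that
\[
\beta_j-e^\eps G_{s_j}(\beta_{j+1})\ge\begin{cases}\delta_\alpha+1/k,&j\ge j_0,\\-k^{-2},&j<j_0.\end{cases}
\]
\end{lemma}

The third lemma describes the noise. Put $h=\eps/W$, so that
\begin{equation}\label{eq:h}
2h^2/\mu=\mu W/k,\qquad h^3=O(1/k).
\end{equation}

\begin{lemma}\label{le:noise}
Let $j_1=\lceil(\az+2\log^{2/3}k)/h\rceil$. For $1\le j\le j_1$ let $\pi_j$ be probabilities proportional to $\Ai(-\az+jh)^2$. Let $b^*=\exp(\Lambda_k+\log^2k)$, and let $B_j$ be the centered Euclidean ball of volume $b^*\pi_je^{-j\eps}$. Then the density $p=\sum_j\pi_j1_{B_j}/|B_j|$ satisfies
\[
\int\big(p(\theta)-e^\eps p(\theta+v)\big)_+\,d\theta\le\delta_\alpha-1/k\qquad\text{whenever }\|v\|\le\sqrt k.
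\]
\end{lemma}

\noindent\textit{Proof} of Theorem \ref{th:main}. After rescaling the coordinates we may assume that all $\psi_i=1$.

\smallskip
\emph{Part} (1). With probability $1-\alpha$ draw $U$ from the density $p$ of Lemma \ref{le:noise}, and otherwise from $N(0,k^5I)$. A shift of length at most $\sqrt k$ changes the latter law by at most $k^{-2}$ in total variation. Hence \eqref{eq:DP} holds with additive term $(1-\alpha)(\delta_\alpha-1/k)+\alpha k^{-2}\le\delta$. The centered ball of volume $b^*$ contains every $B_j$, and so it contains $U$ with probability at least $1-\alpha$.

\smallskip
\emph{A common lower bound.} Let $V$ and $s(\cdot)$ be as in Lemma \ref{le:iso}. Suppose that $(Y,\Theta)$ is independent of $V$, that $\Theta\in\R^k$, and that $P(\Theta\in CR(Y))\ge1-\alpha$. Suppose also that for all measurable $T$,
\begin{equation}\label{eq:avg}
P\big((Y,\Theta,V)\in T\big)\le e^\eps P\big((Y,\Theta-V,V)\in T\big)+\delta+k^{-2}.
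\end{equation}
We claim that $\log E|CR(Y)|\ge\Lambda_k-C\log^4k$.

Put $b_*=\exp(\Lambda_k-C_0\log^4k)$, $t_j=e^{j\eps}/b_*$ and $s_j=s(1/t_j)$. If the constant $C_0$ is large enough, then
\[
k'\log(s_j/\mu)\ge j\eps-\az W+\log^4k.
\]
Thus Lemma \ref{le:seq} applies to $(s_j)$. Define $\beta(t)=\beta_j$ for $t\in[t_j,t_{j+1})$.

Let $p\ge0$ satisfy $\int p\le1$, and write $A_t=\{p>t\}$, so that $|A_t|\le1/t$. Using Lemma \ref{le:iso} and then a change of variable, we get
\begin{align}
E\int\big(p(\theta)-e^\eps p(\theta+V)\big)_+d\theta
&=\int_0^\infty E\big|A_t\setminus(A_{te^{-\eps}}-V)\big|\,dt\nonumber\\
&\ge\int_0^\infty|A_t|\Big[\beta(t)-e^\eps G_{s(|A_t|)}\big(\beta(te^\eps)\big)\Big]dt-Ck^{-2}\nonumber\\
&\ge(\delta_\alpha+1/k)\int_{t_{j_0}}^\infty|A_t|\,dt-Ck^{-2}.\label{eq:levels}
\end{align}
The last step uses $s(|A_t|)\ge s_j$ for $t\ge t_j$, together with Lemma \ref{le:seq}. Moreover, for every Borel set $A$,
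\begin{equation}\label{eq:cover}
\int_{t_{j_0}}^\infty|A_t|\,dt=\int(p-t_{j_0})_+\ge\int_Ap-t_{j_0}|A|.
\end{equation}

Now take the Lebesgue decomposition of the law of $(Y,\Theta)$ with respect to $P_Y\otimes\mathrm{Leb}$. It consists of a density $p(y,\theta)$ and a singular part, of mass $\pi$ say, carried by a null set $\mathcal N$. Set $p=0$ on $\mathcal N$, and note that $\int p(y,\theta)d\theta\le1$ for almost every $y$. Since $V$ has a density, $(Y,\Theta\pm V)\notin\mathcal N$ almost surely. Let $T$ consist of the triples $(y,\theta,v)$ for which $(y,\theta+v)\notin\mathcal N$, and either $(y,\theta)\in\mathcal N$ or $p(y,\theta)>e^\eps p(y,\theta+v)$. Then \eqref{eq:avg}, followed by \eqref{eq:levels} and \eqref{eq:cover} with $A=CR(y)$, gives
\begin{align*}
\delta+k^{-2}&\ge\pi+E\int\big(p(Y,\theta)-e^\eps p(Y,\theta+V)\big)_+d\theta\\
&\ge(\delta_\alpha+1/k)\big(1-\alpha-t_{j_0}E|CR(Y)|\big)-Ck^{-2},
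\end{align*}
where we also used $\delta_\alpha+1/k\le1$. If $E|CR(Y)|\le b_*/k^2$, the right-hand side is at least $\delta+(1-\alpha)/k-Ck^{-2}$. This is impossible for large $k$, and the claim follows.

\smallskip
\emph{Part} (2). Take $Y$ constant, $\Theta=U$ and $CR(Y)=A$. By \eqref{eq:DP} and \eqref{eq:box}, we have $P(U\in E)\le e^\eps P(U-v\in E)+\delta$ for every $v\in[-1,1]^k$ and every Borel set $E$. Applying this to the sections of $T$ and averaging over $V$ gives \eqref{eq:avg}.

\smallskip
\emph{Part} (3). We may take $f$ to be the sum of the rows, each of which lies in $[0,1]^k$. Let $\nu$ be the density of $V$, and let $(X,X')\in[0,1]^k\times[0,1]^k$ have the density
\[
\nu(x'-x)\Big/\prod_{i=1}^k\big(1-|x_i'-x_i|\big).
\]
This pair is exchangeable, and $X'-X$ has density $\nu$. Write $\nu(v\mid x)$ for the density of $X'-X$ given $X=x$.

Let the rows $S_1,\ldots,S_n$ of $S$ be independent copies of $X$. Form $S'$ by choosing a row uniformly at random and replacing it according to the conditional law of $X'$ given $X$. Then $(S,S')$ is exchangeable. Given $S$, the vector $V'=f(S')-f(S)$ has density $\hat\nu(v)=n^{-1}\sum_\ell\nu(v\mid S_\ell)$. For almost every $v$ we have $E|\hat\nu(v)-\nu(v)|\le2\nu(v)$, and this expectation tends to zero by the law of large numbers. By dominated convergence,
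\[
\omega_n:=E\int|\hat\nu-\nu|\longrightarrow0.
\]

Put $Y=\M(S)$, $Y'=\M(S')$ and $\Theta=f(S)$. Applying \eqref{eq:DP} conditionally on $(S,S')$ gives
\[
P\big((Y,f(S),V')\in T\big)\le e^\eps P\big((Y',f(S')-V',V')\in T\big)+\delta.
\]
The law of $(Y,f(S),V')$ is within $\omega_n$ in total variation of that of $(Y,\Theta,V)$, with $V$ independent of $(Y,\Theta)$. By exchangeability and the symmetry of $\nu$, the same is true of $(Y',f(S'),V')$. Thus \eqref{eq:avg} holds as soon as $(1+e^\eps)\omega_n\le k^{-2}$. This condition does not involve $\M$, and Part (3) follows from the claim. \qed

\section{Random, normally distributed data}
Suppose now that the rows of $S$ are independent $N(\theta,\Sigma)$ vectors, with $\Sigma$ known and positive definite. Let $f(S)$ be their mean and $\Sigma_n=\Sigma/n$. A mechanism has Random Differential Privacy RDP$(\eps,\delta,\gamma)$ \cite{HRW} if, with probability at least $1-\gamma$, inequality \eqref{eq:DP} holds for all $E$. The probability refers to $S$ and to the neighbor $S'$ obtained by redrawing one row.

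Consider the Gaussian mechanisms $\M_A(S)=Af(S)+U$, where $U\sim N(0,I)$ and $A$ is invertible. Any other nonsingular noise covariance can be absorbed into $A$. We have $A^{-1}\M_A(S)\sim N(\theta,\Sigma_n+(A^TA)^{-1})$. At a given level, the volume of the usual confidence ellipsoid for $\theta$ is therefore proportional to $\det(\Sigma_n+(A^TA)^{-1})^{1/2}$.

Theorem 3.3 of \cite{SR} shows that whitening, that is, taking $A$ proportional to $\Sigma_n^{-1/2}$, is better than taking $A$ proportional to $I$ with the corresponding privacy set, provided that $\gamma$ is sufficiently small. A short volume argument removes this proviso and allows every $A$.

\begin{theorem}\label{th:rnd}
Let $\eps>0$ and $\delta,\gamma\in(0,1)$. Let $r^2$ be the $1-\gamma$ quantile of $\chi_k^2$, and put $q_0=n\mu_0^2/(2r^2)$.

{\rm({\bf 1})} For $A=q_0^{1/2}\Sigma_n^{-1/2}$, the mechanism $\M_A$ is RDP$(\eps,\delta,\gamma)$.

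{\rm({\bf 2})} This choice minimizes the volume of the confidence ellipsoid among all RDP$(\eps,\delta,\gamma)$ mechanisms $\M_A$. Every minimizer satisfies $A^TA=q_0\Sigma_n^{-1}$.
\end{theorem}

\begin{proof}
Put $Q=\Sigma_n^{1/2}A^TA\Sigma_n^{1/2}$, and let $Z\sim N(0,I)$. A pair $S,S'$ satisfies \eqref{eq:DP} for all $E$ exactly when $\|A(f(S)-f(S'))\|\le\mu_0$. Since $f(S)-f(S')\sim N(0,2\Sigma_n/n)$, the RDP condition is
\[
P(Z^TQZ\le q_0r^2)\ge1-\gamma.
\]
This proves Part (1). Up to null sets, the centered ball of radius $r$ is the unique set of least volume with standard normal probability at least $1-\gamma$. Hence RDP implies $\det Q\le q_0^k$, with equality only for $Q=q_0I$. By Minkowski's determinant inequality,
\[
\frac{\det(\Sigma_n+(A^TA)^{-1})}{\det\Sigma_n}=\det(I+Q^{-1})\ge\big(1+(\det Q)^{-1/k}\big)^k\ge(1+1/q_0)^k,
\]
with equality throughout exactly when $Q=q_0I$.
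\end{proof}

\section{A numerical example}
Take $\eps=1$, $\alpha=0.05$ and $\mu=1/4$, which corresponds to $\delta\approx2.8\times10^{-6}$. The three explicit terms in \eqref{eq:ratio} are approximately
\[
0.0027\,k+1.16\,k^{1/2}-7.42\,k^{1/3}.
\]
At $k=10^6$ they are about $2700$, $1160$ and $-740$, while at $k=10^4$ their sum is still negative. Theorem \ref{th:main} is thus a statement about high dimensions. We have not computed $C$, $k_0$ or $n_0$, and we claim no improvement for small $k$. Theorem \ref{th:rnd} holds in every dimension.

\section{Appendix}

\noindent\textbf{\textit{Proof} of Lemma \ref{le:iso}.} We use induction on the dimension with a Gaussian profile, a method of Bobkov \cite{Bob} that was applied to noise stability in \cite{DMN}. Step 4 adapts the transport proof of the logarithmic Sobolev inequality \cite{CE} to finite differences. All constants in this proof are absolute.

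\medskip
\emph{Step 1: the induction.} Put $L=10\sqrt{\log k}$, $m_0=\lceil L^6\rceil$ and $k'=m_0+k$. For $m_0\le m<k'$ let
\[
\eta_m=C_1L^4/m,\qquad e_m=C_2L^6/m.
\]
The constants $C_1,C_2$ are chosen in Step 5, and $k$ is taken large after that. No constant $C$ in Steps 2--5 depends on $C_1$ or $C_2$.

Let $\nu_m$ be the law of $v=\pm r$ with a fair sign, where $r$ is drawn as follows. With probability $1-\eta_m$ it is uniform on $[1-1/k,1]$, and with probability $\eta_m$ it is uniform on $[0,1]$. The density of $\nu_m$ is at most $k$. The rare second component serves to detect sets that are concentrated near a lattice. Let $V$ have independent coordinates with laws $\nu_{m_0},\ldots,\nu_{k'-1}$.

Define
\[
\Gamma_{m_0}=k^{-4m_0},\qquad\Gamma_{m+1}=\Gamma_m\sqrt{2\pi m}\;e^{1-e_m},\qquad s_m(b)=(\Gamma_m/b)^{1/m}.
\]
Since $m_0\log k+\sum e_m=O(\log^4k)$, Stirling's formula shows that $b_0=\Gamma_{k'}$ has the stated size. For $a\ge0$ and $b>0$ put
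\[
J_m(a,b)=\inf_{0\le\beta\le1}\big\{(1-\beta)a+G_{s_m(b)}(\beta)\,b\big\},\qquad J_m(a,0)=0.
\]
Then $0\le J_m(a,b)\le\min(a,b)$, and $J_m$ is nondecreasing in $b$. We shall prove that for nonnegative functions $a(\cdot),b(\cdot)$ on $\R$ with finite integrals $\bar a,\bar b$, and $v\sim\nu_m$,
\begin{equation}\label{eq:step}
E\int J_m\big(a(x),b(x+v)\big)dx\le J_{m+1}(\bar a,\bar b)+Ck^{-4}(\bar a+\bar b).
\end{equation}
Granting this, we get for $0\le i\le k$ and $A,B\subset\R^i$,
\[
E\big|A\cap(B-(V_1,\ldots,V_i))\big|\le J_{m_0+i}(|A|,|B|)+(1+Ci)k^{-4}(|A|+|B|).
\]
Indeed, for $i=0$ the volumes are $0$ or $1$, and $J_{m_0}(1,1)\ge1-s_{m_0}(1)=1-k^{-4}$. To pass from $i$ to $i+1$, apply the bound to the sections obtained by fixing the last coordinate, and use \eqref{eq:step} for the volumes of these sections. The case $i=k$ gives the lemma.

\medskip
\emph{Step 2: reductions.} We may assume $\bar b>0$. The set $\{b>k^5\bar b\}$ has measure at most $k^{-5}$, so for every $x$ it contains $x+v$ with probability at most $k^{-4}$. Setting $b$ to zero on this set lowers the left side of \eqref{eq:step} by at most $k^{-4}\bar a$, and does not raise the right side. If the remaining integral is at most $k^{-4}\bar b$, we are done because $J_m(a,b)\le b$. Hence it suffices to treat $b=\bar b\,q$, where $q$ is a probability density with $q\le k^9$.

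Put $s=s_{m+1}(\bar b)$ and $\lambda=s/\sqrt m$. By the definition of $\Gamma_{m+1}$,
\begin{equation}\label{eq:child}
\sigma(x):=s_m(b(x))=s\exp\Big\{\frac1m\Big(\log\frac\lambda{e\sqrt{2\pi}\,q(x)}+e_m\Big)\Big\}\qquad\text{when }q(x)>0.
\end{equation}
In the infimum defining $J_{m+1}$ it suffices to consider $\beta=\Phi(z)$ with $z\le L$, since $1-\Phi(L)\le k^{-50}$. For each such $\beta$ we shall find $\beta(x,v)\in[0,1]$, with $E\beta(x,v)=\beta$ for every $x$, such that
\begin{equation}\label{eq:goal}
E\int q(x+v)\,G_{\sigma(x+v)}\big(\beta(x,v)\big)dx\le G_s(\beta)+Ck^{-4}.
\end{equation}
Inserting $\beta(x,v)$ into the infimum defining $J_m$ then gives \eqref{eq:step}. For this purpose $\beta(x,v)$ may also depend on which component of $\nu_m$ produced $v$.

In two cases the constant choice $\beta(x,v)=\beta$ works. If $s\le k^{-4}$, use $G_\sigma(\beta)\le\beta\le G_s(\beta)+s$. If $s>k^{-4}$, then $\lambda\ge k^{-5}$, and \eqref{eq:child} gives $\sigma(x)\ge s(1-L^{-4})$. If in addition $z-s<-L$, then
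\[
z-\sigma(x)\le(1-L^{-4})(z-s)+L^{-4}z\le-L/2,
\]
and the left side of \eqref{eq:goal} is at most $k^{-12}$. From now on we may therefore assume
\[
|z|\le L,\qquad|z-s|\le L,\qquad k^{-4}<s\le2L.
\]
In particular $k^{-5}\le\lambda\le2L/\sqrt m\le2L^{-2}$.

For $0\le y\le k^9$ define
\[
y_0=\lambda k^{-60},\qquad\ell(y)=\log\frac\lambda{e\sqrt{2\pi}\,(y+y_0)},\qquad\Psi(y)=y\,\ell(y),\qquad\rho(y)=\frac{\ell(y)+e_m}m.
\]
On this range $|\ell|\le60\log k=0.6L^2$, and $e_m\le C_2$. Consequently
\begin{equation}\label{eq:psi}
|\Psi'|\le L^2,\qquad-2/y\le\Psi''\le0,\qquad|\rho|\le L^2/m,\qquad|(y\rho(y))'|\le L^2/m.
\end{equation}
By \eqref{eq:child}, we have $\sigma(x)\ge s(1+\rho(q(x)))$.

\medskip
\emph{Step 3: an expansion.} For $|u|\le1/(6L)$ and $|\rho|\le L^{-2}$, define $F$ by
\begin{equation}\label{eq:F}
G_{s(1+\rho)}\big(\beta+u\phi(z)\big)=G_s(\beta)+\phi(z-s)\big[u+sF(u,\rho)\big].
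\end{equation}
The ratio $\phi(\zeta)/\phi(z)$ lies in $[1/e,e]$ when $|\zeta-z|\le1/(2L)$. Hence $\zeta(u)=\Phi^{-1}(\beta+u\phi(z))$ is well defined and stays in that interval. Also $\zeta'=\phi(z)/\phi(\zeta)\in[1/e,e]$ and $\zeta''=\zeta\zeta'^2$.

With $X=(1+\rho)\zeta-z-s(\rho+\rho^2/2)$, direct differentiation gives
\[
F_u=(e^{sX}-1)/s,\qquad F_{uu}=(1+\rho)\zeta'e^{sX},\qquad F_\rho=-e^{sX}/\zeta'.
\]
Here $sX=O(1)$, $\partial_u(sX)=O(L)$, and both $\partial_u^2(sX)$ and $\partial_\rho(sX)$ are $O(L^2)$. It follows that $F_{uuu}$ and $F_{u\rho}$ are $O(L)$, and that $F_{uuuu}$, $F_{uu\rho}$ and $F_{\rho\rho}$ are $O(L^2)$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
F(u,\rho)=\frac{u^2}2-\rho+d_1u^3+d_2u\rho+O\big(L^2(u^4+\rho^2)\big),\qquad|d_1|+|d_2|\le CL.
\end{equation}

For $r>0$ write
\[
\bar q_r(x)=\frac{q(x+r)+q(x-r)}2,\qquad D_r(x)=\frac{q(x+r)-q(x-r)}2.
\]
With the convention $0/0=0$, put $H(r)=\int D_r^2/\bar q_r\,dx$ and $H=\int_0^1H(r)\,dr$.

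Take $\beta(x,\pm r)=\beta\pm u(x,r)\phi(z)$, where $uD_r\le0$. This has mean $\beta$. By \eqref{eq:F}, the left side of \eqref{eq:goal} is at most $G_s(\beta)+m^{-1}s\phi(z-s)\,EI(r)$, where
\[
I(r)=m\int\Big[\frac{uD_r}s+\frac12\sum_\pm q(x\pm r)\,F\big(\pm u,\rho(q(x\pm r))\big)\Big]dx.
\]
After the sum over the two signs, the $d_1$ term of \eqref{eq:taylor} contributes at most $CL|u|^3|D_r|$ inside the bracket. By the last bound in \eqref{eq:psi}, the $d_2$ term contributes at most $CL^3|uD_r|/m$. Since $s\le2L$, we obtain
\begin{multline}\label{eq:I}
I(r)\le\int\Big[-\frac ms\Big(1-\frac{CL^4}m-CL^2u^2\Big)|uD_r|+m\Big(\frac12+CL^2u^2\Big)\bar q_ru^2\Big]dx\\
-\int\Psi(q)-e_m+\frac{CL^6}m.
\end{multline}
It remains to choose $|u|$ so that $EI(r)\le0$.

\medskip
\emph{Step 4: a logarithmic Sobolev inequality for differences.} We claim that for $\kappa,r\in[1/2,1]$ there is a function $w$ with $0\le w\le L$ and
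\begin{equation}\label{eq:LSI}
\int\Big[\frac\kappa\lambda w|D_r|-\frac{\bar q_rw^2}2\Big]+\int\Psi(q)\ge\log(\kappa r)-C\big(L^2H+\lambda^2+k^{-10}\big).
\end{equation}
Define
\[
\tilde q(x)=\frac1r\int_0^r\bar q_t(x)\,dt,\qquad g(x)=\frac1r\int_0^rtD_t(x)\,dt.
\]
Both are convolutions of $q$ with compactly supported kernels of bounded variation. They are absolutely continuous, vanish at infinity, and satisfy $\tilde q'=D_r/r$ and $g'=\bar q_r-\tilde q$ almost everywhere. Moreover $\tilde q$ is a probability density and $|g|\le r\tilde q$. By the Cauchy--Schwarz inequality, $\int g^2/\tilde q\le H$.

Let $Z_L=1-2\Phi(-L)$, and define $T$ by $\Phi(T(x))=\Phi(-L)+Z_L\int_{-\infty}^x\tilde q$. Thus $T$ carries $\tilde q$ to the standard normal law conditioned on $[-L,L]$. We have $|T|\le L$, $T'=Z_L\tilde q/\phi(T)$ and $\int\tilde qT^2\le1$.

Take $w=|T|$, so that $w|D_r|\ge-rT\tilde q'$. After two integrations by parts, the first integral in \eqref{eq:LSI} is at least
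\[
\int\Big[\frac{\kappa r}\lambda\tilde qT'+gTT'-\frac{\tilde qT^2}2\Big]=\int\tilde q\Big[\Xi\,\tilde q-\frac{T^2}2\Big],
\]
where
\[
\Xi=\frac{\kappa rZ_L(1+\omega)}{\lambda\,\phi(T)},\qquad\omega=\frac{\lambda Tg}{\kappa r\tilde q},\qquad|\omega|\le2\lambda L\le\frac12.
\]
Since $e^{L^2/2}=k^{50}$, we have $\Xi y_0\le Ck^{-10}$. The inequality $t\ge1+\log t$, applied to $t=\Xi(\tilde q+y_0)$, gives
\[
\Xi\,\tilde q-T^2/2\ge\log(\kappa rZ_L)-2|\omega|-\ell(\tilde q)-Ck^{-10}.
\]
Also $\int\tilde q|\omega|\le4\lambda\int|Tg|\le4\lambda\sqrt H\le2\lambda^2+2H$. This proves \eqref{eq:LSI} with $\Psi(\tilde q)$ in place of $\Psi(q)$.

To finish, we show that $\int\Psi(\tilde q)\le\int\Psi(q)+CL^2H$. For $y,y'\in[0,k^9]$,
\[
\mathcal B(y,y'):=\Psi(y)+\Psi'(y)(y'-y)-\Psi(y')\le CL^2\frac{(y-y')^2}{y+y'}.
\]
This follows from the bound on $\Psi''$ in \eqref{eq:psi} when $1/3\le y'/y\le3$, and from the bound on $\Psi'$ otherwise. By concavity,
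\[
\Psi(\tilde q(x))\le\Psi(q(x))+\Psi'(q(x))\big(\tilde q(x)-q(x)\big)=\frac1{2r}\int_{-r}^r\big[\Psi(q(x+t))+\mathcal B(q(x),q(x+t))\big]dt.
\]
Integrate over $x$. The terms with $\mathcal B$ contribute at most $CL^2r^{-1}\int_0^r2H(t/2)\,dt\le8CL^2H$. This proves \eqref{eq:LSI}.

\medskip
\emph{Step 5: the choice of $u$.} Suppose that $r$ comes from the first component, so $r\in[1-1/k,1]$. Take $|u|=w/\sqrt m$, with $w$ given by Step 4 for $\kappa=1-CL^4/m$. Then $L^2u^2\le L^4/m$ and $mL^2u^4\le L^6/m$. From \eqref{eq:I}, \eqref{eq:LSI} and $\lambda^2\le4L^2/m$ we get
\[
I(r)\le CL^2H+CL^6/m-e_m.
\]

Suppose that $r$ comes from the second component. Take $|u|=c_0|D_r|/(L\bar q_r)$, where $c_0\le1/8$ is a small absolute constant. The first parenthesis in \eqref{eq:I} is then at least $1/2$, and the second is at most $1$. Since $s\le2L$, the integrand is at most
\[
\Big(-\frac{c_0}4+c_0^2\Big)\frac m{L^2}\frac{D_r^2}{\bar q_r}\le-\frac{c_0m}{8L^2}\frac{D_r^2}{\bar q_r}.
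\]
As $|\int\Psi(q)|\le L^2$, the average of $I(r)$ over this component is at most
\[
-\frac{c_0m}{8L^2}H+L^2+\frac{CL^6}m-e_m.
\]

Combining the two components with weights $1-\eta_m$ and $\eta_m$ gives
\[
EI(r)\le(C-c_0C_1/8)L^2H+(C+C_1-C_2)L^6/m.
\]
Choose $C_1=8C/c_0$ and $C_2=C+C_1$. Then $EI(r)\le0$, which proves \eqref{eq:goal} and the lemma. \qed

\bigskip
\noindent\textbf{Notation and facts for the next two proofs.} Put
\[
z_*=\mu/2-\eps/\mu,\qquad\beta_*=\Phi(z_*),\qquad\phi_*=\phi(z_*)=e^\eps\phi(z_*-\mu).
\]
Then $\beta_*-e^\eps G_\mu(\beta_*)=\delta_\alpha$. For $(u,s)$ in a fixed neighborhood of $(0,\mu)$, Taylor's formula gives, as in Step 3,
\begin{equation}\label{eq:Gexp}
e^\eps G_s(\beta_*+\phi_*u)=\beta_*-\delta_\alpha+\phi_*\Big[u+\frac{\mu u^2}2-(s-\mu)\Big]+O\big(|u|^3+|u||s-\mu|+(s-\mu)^2\big).
\end{equation}
For $j\ge1$ put $\tau_j=1/j+h\log^{1/3}k$. By \eqref{eq:h},
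\[
\tau_j^3\le4j^{-3}+Ck^{-1}\log k.
\]

We use the following standard facts \cite[Chapter 9]{NIST}. The Airy functions $\Ai$ and $\Bi$ solve $y''=xy$. The zero $-\az$ of $\Ai$ is simple, and $\Ai>0$ on $(-\az,\infty)$. On $[0,\infty)$ we have $\Bi>0$, $\Bi'>0$ and $-C(1+\sqrt x)\le\Ai'/\Ai<0$. As $x\to\infty$,
\[
\Ai(x)\asymp x^{-1/4}e^{-\frac23x^{3/2}},\qquad\Bi'(x)\asymp x^{1/4}e^{\frac23x^{3/2}}.
\]

\bigskip
\noindent\textbf{\textit{Proof} of Lemma \ref{le:seq}.} By \eqref{eq:Gexp}, the required inequality is a discrete version of a Riccati inequality. We solve it using $\mathcal A=\Ai+\Bi/k$.

The largest zero of $\mathcal A$ is $x_-=-\az+O(1/k)$. Since $\mathcal A'(0)<0$ and $\mathcal A''>0$ on $(0,\infty)$, the growth of $\Bi'$ shows that $\mathcal A'$ has a unique positive zero $x_+$, and that $x_+=O(\log^{2/3}k)$. Let $R=\mathcal A'/\mathcal A$ on $(x_-,x_+]$, and $R=0$ on $[x_+,\infty)$. Write $\bar x=\min(x,x_+)$.

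We have $R'=x-R^2$ on $(x_-,x_+)$. Hence, for all $x>x_-$ other than $x_+$,
\[
-R'\ge R^2-\bar x,\qquad|R'|\le R^2+|\bar x|.
\]
Uniformly in large $k$, we have $R(x)=1/(x-x_-)+O(1)$ on $(x_-,0]$. On $[0,x_+]$ we have $\Ai'/\Ai\le R\le0$, so $|R|\le C\log^{1/3}k$ there.

Let $K$ and $j_0\ge\max(K,2)$ be constants, to be chosen in this order. For $j\ge j_0$ define
\[
x_{j_0}=x_-+j_0h,\qquad x_{j+1}=x_j+h(1+K/j),\qquad u_j=\frac{2h}\mu R(x_j),\qquad\beta_j=\beta_*+\phi_*u_j.
\]
Then
\[
jh\le x_j-x_-\le\min(2jh,\ jh+Kh\log j).
\]
On $[x_j,x_{j+1}]$ we have $h|R|\le C\tau_j$ and $h^2(|R'|+|\bar x|)\le C\tau_j^2$, with $C$ independent of $K$ and $j_0$. In particular, all the $u_j$ are small if $j_0$ and $k$ are large. Also, $h^2R^2$ varies by at most $C\tau_j^3$ on this interval. Integrating $-R'$ over it gives
\[
u_j-u_{j+1}\ge\Big(1+\frac Kj\Big)\frac{2h^2}\mu\big(R(x_{j+1})^2-\bar x_{j+1}\big)-C\tau_j^3.
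\]

Put
\[
s_j'=\mu+\frac{2h^2}\mu\bar x_{j+1}+\frac{\log^2k}k,
\]
so that $|s_j'-\mu|\le C\tau_j^2$. Since $\mu u_{j+1}^2/2=2h^2R(x_{j+1})^2/\mu$, formula \eqref{eq:Gexp} yields
\begin{equation}\label{eq:margin}
\frac{\beta_j-e^\eps G_{s_j'}(\beta_{j+1})-\delta_\alpha}{\phi_*}\ge\frac{2Kh^2}{\mu j}\big(R(x_{j+1})^2-\bar x_{j+1}\big)-\frac{C'}{j^3}+\frac{\log^2k-C'\log k}k,
\end{equation}
with $C'$ independent of $K$ and $j_0$.

There is $c>0$, also independent of $K$ and $j_0$, such that $jh\le c$ implies $x_{j+1}\le0$ and $R(x_{j+1})\ge1/(8jh)$. For such $j$, the first term on the right of \eqref{eq:margin} is at least $K/(32\mu j^3)$. We take $K=32\mu C'$, so that it cancels the second term. If instead $jh>c$, the first two terms together are at least $-Ch^3(1+x_+)\ge-Ck^{-1}\log k$. In both cases the right side of \eqref{eq:margin} exceeds $1/(\phi_*k)$ for large $k$.

Next we check that $s_j'\le s_j$. For $j_0\le j\le\sqrt k$, the bound on $x_{j+1}$ and \eqref{eq:h} give
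\[
s_j'\le\mu\Big(1+\frac{j\eps-\az W+O(\log^2k)}k\Big)\le s_j.
\]
For $j>\sqrt k$, monotonicity gives $s_j\ge\mu+ck^{-1/2}$, whereas $s_j'\le\mu+Ck^{-2/3}\log k$. Since $G_s$ is nonincreasing in $s$, the lemma is proved for $j\ge j_0$.

Finally, $e^\eps G_\mu(\beta_*)<\beta_*$. By continuity there is a small $c_1>0$ with $e^\eps G_{\mu-c_1}(\beta)\le(1-c_1)\beta$ at $\beta=\beta_*+c_1$. By convexity and $G_s(0)=0$, the same holds for all $\beta\in[0,\beta_*+c_1]$. Take $j_0$ so large that $\beta_{j_0}\le\beta_*+c_1$, and put
\[
\beta_j=(1-c_1)^{j_0-j}\beta_{j_0}\qquad(j<j_0).
\]
For $-\sqrt k\le j<j_0$ we have $s_j\ge\mu-c_1$, so $\beta_j-e^\eps G_{s_j}(\beta_{j+1})\ge0$. For $j<-\sqrt k$ this difference is at least $-e^\eps\beta_{j+1}\ge-k^{-2}$. \qed

\bigskip
\noindent\textbf{\textit{Proof} of Lemma \ref{le:noise}.} In this proof let $x_j=-\az+jh$ and $R=\Ai'/\Ai$. Put $\pi_0=0$, $B_0=\emptyset$, and $y_j=\pi_{j-1}/\pi_j-1$ for $1\le j\le j_1$.

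\medskip
\emph{The weights.} We have $\pi_j=h\Ai(x_j)^2/Z_h$, where $Z_h\to\int_{-\az}^\infty\Ai^2>0$. The facts listed above give
\begin{equation}\label{eq:pi}
k^{-C}\le\pi_j\le Ch^3j^2,\qquad\pi_{j_1}\le k^{-3},\qquad\sum_j\pi_j\tau_j^3\le Ck^{-1}\log k.
\end{equation}
On $(-\az,x_{j_1}]$ we have $-C\log^{1/3}k\le R(x)\le1/(x+\az)+C$. Integrating these bounds shows that $\Ai\le C\Ai(x_j)$ on $[x_{j-1},x_j]$, and that $c\le1+y_j\le C$ for $j\ge2$. Taylor's formula and $\Ai''=x\Ai$ now give $\Ai(x_{j-1})/\Ai(x_j)=1-hR(x_j)+O(\tau_j^2)$. Hence
\begin{equation}\label{eq:y}
|y_j|\le C\tau_j,\qquad y_j^2=4h^2R(x_j)^2+O(\tau_j^3).
\end{equation}

\emph{Reduction to two balls.} Since $p=\sum_je^{j\eps}1_{B_j}/b^*$,
\[
p(\theta)-e^\eps p(\theta+v)\le\frac1{b^*}\sum_{j=1}^{j_1}e^{j\eps}\big[1_{B_j}(\theta)-1_{B_{j-1}}(\theta+v)\big].
\]
Therefore
\begin{equation}\label{eq:balls}
\int\big(p(\theta)-e^\eps p(\theta+v)\big)_+d\theta\le\sum_{j=1}^{j_1}\pi_j\frac{|B_j\setminus(B_{j-1}-v)|}{|B_j|}.
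\end{equation}
Each line parallel to $v$ meets the balls in concentric intervals. So every term on the right is nondecreasing in $\|v\|$, and we may take $v=(\sqrt k,0,\ldots,0)$. Let $g_j(t)$ be the volume of the section of $B_j$ at first coordinate $t$. These sections are concentric balls, so
\[
|B_j\setminus(B_{j-1}-v)|=\int\big(g_j(t)-g_{j-1}(t+\sqrt k)\big)_+dt.
\]

The first coordinate of a uniform point in the ball of radius $\sqrt k$ has density
\[
(2\pi)^{-1/2}\big(1+O(1/k)\big)\big(1-t^2/k\big)_+^{(k-1)/2}.
\]
This is at most $1+O(1/k)$ times the $N(0,k/(k-1))$ density, and is therefore within $O(1/k)$ of $\phi$ in $L^1$. Let $r_j$ be the radius of $B_j$, and put $s_j=k/r_j$. For $j\ge2$ we have $|B_{j-1}|/|B_j|=e^\eps(1+y_j)\in[c,C]$, so $r_{j-1}/r_j=1+O(1/k)$. Thus $g_j/|B_j|$ and $g_{j-1}/|B_{j-1}|$ are both within $O(1/k)$ in $L^1$ of the $N(0,r_j^2/k)$ density. It follows that
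\begin{equation}\label{eq:twoballs}
\frac{|B_j\setminus(B_{j-1}-v)|}{|B_j|}\le\Delta(y_j,s_j)+\frac Ck,
\end{equation}
where
\[
\Delta(y,s)=\int\big(\phi(t)-e^\eps(1+y)\phi(t+s)\big)_+dt.
\]
The bound also holds for $j=1$, because $y_1=-1$ and $\Delta(-1,s)=1$.

\medskip
\emph{Summation.} For $y>-1$, put $\zeta=s/2-(\eps+\log(1+y))/s$. Then $\Delta=\Phi(\zeta)-e^\eps(1+y)\Phi(\zeta-s)$, and
\[
\Delta_y=-e^\eps\Phi(\zeta-s),\qquad\Delta_{yy}=\frac{e^\eps\phi(\zeta-s)}{s(1+y)},\qquad\Delta_s=\phi(\zeta).
\]
The function $\Delta$ is bounded, and it is smooth near $(0,\mu)$. Hence, uniformly for $-1\le y\le C$ and $|s-\mu|\le\mu/2$,
\begin{equation}\label{eq:Dexp}
\Delta(y,s)=\delta_\alpha-(\beta_*-\delta_\alpha)y+\phi_*\Big[\frac{y^2}{2\mu}+s-\mu\Big]+O\big(|y|^3+|y||s-\mu|+(s-\mu)^2\big).
\end{equation}
From $V_kr_j^k=b^*\pi_je^{-j\eps}$, \eqref{eq:stirling} and \eqref{eq:pi}, we get $k\log(s_j/\mu)=Wx_j-\log^2k+O(\log k)$. By \eqref{eq:h}, this gives
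\[
s_j-\mu=\frac{2h^2}\mu x_j-\frac{\mu\log^2k}k+O\Big(\frac{\log k}k\Big),\qquad|s_j-\mu|\le C\tau_j^2.
\]
The terms linear in $y$ telescope: $\sum_j\pi_jy_j=-\pi_{j_1}$. Using \eqref{eq:pi}, \eqref{eq:y} and \eqref{eq:Dexp}, we obtain
\[
\sum_j\pi_j\Delta(y_j,s_j)=\delta_\alpha+\frac{2h^2\phi_*}\mu\sum_j\pi_j\big(R(x_j)^2+x_j\big)-\frac{\phi_*\mu\log^2k}k+O\Big(\frac{\log k}k\Big).
\]

The sum on the right is $Z_h^{-1}$ times a Riemann sum, with mesh $h$, for the function
\[
(\Ai')^2+x\Ai^2=(\Ai\,\Ai')'
\]
on $[-\az,x_{j_1}]$. This function has bounded variation on $[-\az,\infty)$. Its integral is $\Ai(x_{j_1})\Ai'(x_{j_1})=O(k^{-3})$, because $\Ai(-\az)=0$. So the sum is $O(h)$, and it contributes $O(h^3)=O(1/k)$. By \eqref{eq:balls} and \eqref{eq:twoballs}, the integral in the lemma is at most
\[
\delta_\alpha-\frac{\phi_*\mu\log^2k}k+O\Big(\frac{\log k}k\Big),
\]
which is less than $\delta_\alpha-1/k$ for large $k$. \qed

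\end{document}
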